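# How the Data Determine the Convergence Rate of the Block Gibbs Sampler for Bayesian General Linear Mixed Models with Proper Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known conditions for geometric ergodicity of the block Gibbs sampler for the general linear mixed model with a proper conditionally conjugate prior do not involve the data. The rate does, and this article determines how. The relaxation time equals the exponential of the depth of the marginal posterior of the log variances, up to a factor that is polynomial in the dimensions when the number of random factors and the gamma shape parameters are fixed. For a fixed design and prior, this yields the exact order of the relaxation time as a function of the response. When the shape parameters are small, it grows at most like a small power of the response if the spans of the sets of random factors are closed under intersection. Otherwise it grows faster than linearly in some direction.

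AMS 2020 *subject classifications.* Primary 65C05; secondary 60J05, 62F15

*Key words and phrases.* Crossed random effects; Multimodality; Poincaré inequality; Prior-data conflict; Spectral gap

## 1 Introduction

Bayesian linear mixed models are routinely fitted with a two-block Gibbs sampler. Román and Hobert (2015) proved that, under proper priors, this sampler is geometrically ergodic subject to mild conditions on ranks and shape parameters. They pointed out that the response plays no part in these conditions. We ask what the response does to the rate.

The model is
$$Y=X\beta+\sum_{i=1}^r Z_iu_i+u_0 ,$$
where $r\ge1$, and $X$ and $Z_i$ are arbitrary known matrices of dimensions $N\times p$ and $N\times q_i$. Put $Z=(Z_1\cdots Z_r)$ and $q=q_1+\dots+q_r$. We treat the error as factor $0$, with $Z_0=I_N$ and $q_0=N$, and write $\mathcal I=\{0,\dots,r\}$ and $d=r+1$. Given the precisions $\lambda=(\lambda_0,\dots,\lambda_r)$, the vectors $\beta\sim \mathrm N_p(\mu_\beta,\Sigma_\beta)$ and $u_i\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent. The $\lambda_i$ are independent gamma variables with shapes $a_i>0$ and rates $b_i>0$, and $\Sigma_\beta$ is positive definite.

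Given the response $y$, the block Gibbs sampler alternately draws $\lambda$ and $\theta=(\beta,u_1,\dots,u_r)$ from their full conditionals. Its *relaxation time* $\tau$ is the reciprocal of the common spectral gap of the $\lambda$-chain and the $\theta$-chain. Thus $1-1/\tau$ is their $L^2$ convergence rate.

Let $x_i=-\log\lambda_i$, $z=y-X\mu_\beta$, and $V(x)=X\Sigma_\beta X^T+\sum_{i\in\mathcal I}e^{x_i}Z_iZ_i^T$. The marginal posterior density of $x$ is proportional to $e^{-U}$, where
$$U(x)=\sum_i a_ix_i+\tfrac12\log\det V(x)+G(x),\qquad G(x)=\sum_i b_ie^{-x_i}+\tfrac12 z^TV(x)^{-1}z. \tag{1}$$
For a continuous function $f$ on a path-connected set, let $h(x,x')$ be the infimum of $\max_\gamma f$ over paths $\gamma$ from $x$ to $x'$ in that set. The *depth* of $f$ is
$$\sup_{x,x'}\big[h(x,x')-\max\{f(x),f(x')\}\big].$$
Let $D$ be the depth of $U$ on $\mathbb R^d$. In words, $e^D$ is the largest factor by which the density is forced to drop on the way from a mode to the highest mode.

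**Proposition 1.** *Let $n=N+q+\sum_{i\in\mathcal I}(a_i+a_i^{-1})$. There is an absolute constant $C$ such that, for all $X$, $Z$, $y$, $\mu_\beta$, $\Sigma_\beta$, $a$ and $b$,*
$$n^{-Cd}\,e^{D}\le\tau\le n^{Cd}\,e^{D}<\infty .$$

So, for fixed $r$ and $a$, multimodality of this $d$-dimensional density is the only possible cause of a relaxation time that is superpolynomial in $N+q$.

Our second result evaluates the depth. For $S\subseteq\mathcal I$, let $\mathcal L_S$ be the sum of the column spaces of $Z_i$, $i\in S$, with $\mathcal L_\emptyset=\{0\}$. Define a residual sum of squares and a cost by
$$R_S=\operatorname{dist}(z,\mathcal L_S)^2,\qquad c(S)=\dim\mathcal L_S+2\sum_{i\in S}a_i .$$
For $x\in[0,\infty)^d$, put $S_s(x)=\{i:x_i>s\}$ and $H(x)=\frac12\int_0^\infty c(S_s(x))\,ds$. This is the Lovász (1983) extension of $c/2$. For a finite set $\mathcal P\subset[0,\infty)^d$, define
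$$\operatorname{Bar}(\mathcal P)=\max_{x,x'\in\mathcal P}\Big[\min_{x=x^0,\dots,x^k=x'}\ \max_{1\le j\le k}H(x^{j-1}\vee x^j)-\max\{H(x),H(x')\}\Big].$$
Here $\vee$ is the coordinatewise maximum, and the minimum is over sequences in $\mathcal P$ with $k\ge1$. Finally, for each ordering $\sigma$ of $\mathcal I$, let $x^\sigma$ be the point whose $i$th coordinate is $\log(1+R_S)$, where $S$ is the set of indices that precede $i$.

**Proposition 2.** *Fix $X$, $Z$, $\Sigma_\beta$, $a$ and $b$. Then*
$$\tau\asymp\exp\operatorname{Bar}\big(\{x^\sigma:\sigma\text{ an ordering of }\mathcal I\}\big),$$
*in the sense that the ratio lies between two positive constants that do not depend on $y$ or $\mu_\beta$.*

The order of $\tau$ can therefore be read from the sequential analysis of variance tables of $z$. Along a ray it is an exact power. For $v\in\mathbb R^N$, let $\mathcal F_v$ be the family of inclusion-minimal sets $S$ with $v\in\mathcal L_S$, and put
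$$\kappa(v)=\max_{S,S'\in\mathcal F_v}\Big[\min_{S=S^0,\dots,S^k=S'}\ \max_{1\le j\le k}c(S^{j-1}\cup S^j)-\max\{c(S),c(S')\}\Big], \tag{2}$$
where the sequences lie in $\mathcal F_v$.

**Corollary 1.** *Fix the design, the prior, $y_0$ and $v\neq0$, and let $y=y_0+tv$. Then $\tau\asymp t^{\kappa(v)}$ for $t\ge2$. The exponent is positive if and only if $v$ is in the column space of $Z$. In particular, $\sup_y\tau=\infty$ whenever $Z\ne0$.*

Each $S\in\mathcal F_v$ is one way for the posterior to explain a large signal, namely by inflating the variances in $S$. Passing from one explanation to another costs as much as inflating both sets. Two special cases follow.

**Corollary 2.** *Fix $X$, $Z$, $\Sigma_\beta$, $a$ and $b$.*

1. *If $r=1$, then, uniformly in $y$ and $\mu_\beta$,*
$$\tau\asymp\min\bigg\{(1+\|z\|^2)^{a_1},\ \Big(\frac{1+\|z\|^2}{1+R_{\{1\}}}\Big)^{a_0+(N-\operatorname{rank}Z)/2}\bigg\}.$$
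2. *Suppose that $r=2$, that $Z_1$ and $Z_2$ are incidence matrices of classifications without empty levels, and that $a_0=a_1=a_2$. Let $\mathbf j$ be the vector of $N$ ones. Then*
$$\kappa(\mathbf j)=\operatorname{rank}Z-\max\{q_1,q_2\}+2a_0 .$$
*If a third factor $Z_3=\mathbf j$ with the same shape parameter is added, then $\kappa(\mathbf j)=2a_0$.*

When the model has an intercept, adding $t\mathbf j$ to $y$ amounts to misplacing the prior mean of the intercept by $t$. Take all shapes equal to $0.001$. For two nested factors the relaxation time is of order $t^{0.002}$. For a connected $20\times30$ crossed layout it is of order $t^{19.002}$. Adding a Student-$t$ component to the intercept, which is what $Z_3$ does, restores the order $t^{0.002}$.

The next result identifies the source of this contrast. Call the design *closed* if the family $\{\mathcal L_S:S\subseteq\mathcal I\}$ is closed under intersection. Nested designs are closed. The condition resembles Tjur's (1984) requirement that a set of factors be closed under minima.

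**Proposition 3.** *Fix $X$, $Z$, $\Sigma_\beta$, $a$ and $b$.*

1. *If the design is closed, there is a constant $C$ such that $\tau\le C(1+\|z\|^2)^{a_0+\dots+a_r}$ for all $y$ and $\mu_\beta$.*
2. *If it is not closed, there is a direction $v$ such that $\kappa(v)>1$, whatever the shape parameters.*

Note that the constants in Propositions 2 and 3, unlike that in Proposition 1, depend on the design and the prior scales. Under a very diffuse prior, the power laws may set in only for very large $t$. Also, $\tau$ is a worst-case quantity, and the mode that determines it may have small posterior mass.

We now describe related work. Geometric ergodicity was established in special cases by Hobert and Geyer (1998) and Johnson and Jones (2010). Abrahamsen and Hobert (2017) removed the rank condition on $X$ from the result of Román and Hobert (2015), and de la Cruz and Humeniy (2026) weakened the conditions on the shapes. These results are qualitative.

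Rosenthal (1995) and Jones and Hobert (2004) gave quantitative bounds for one-way models. Jin and Hobert (2022) showed that the rate tends to zero for random intercept models with rapidly growing groups and responses of bounded mean square. Ascolani and Zanella (2024) bounded warm-start mixing times in two-level models, asymptotically and for data generated by the model. We know of no earlier two-sided bound on the spectral gap for general designs and arbitrary data. Liu and Hodges (2003) showed that prior-data conflict can make the one-way posterior bimodal. Our results give the computational cost of such conflict for every design.

The idea that depth governs a spectral gap comes from the low-temperature theory of diffusions (Holley et al., 1989; Menz and Schlichting, 2014). There the potential is fixed, and the constants depend on it. Here there is no temperature, the chain can make long jumps, and the bounds must hold uniformly over all potentials of the form (1). The main new ingredient is a uniform bound on the size of the set where $\nabla U$ is small.

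Section 2 describes the sampler. Proposition 1 is proved in Section 3, and the remaining results in Section 4. Proofs of the lemmas are in the appendices.

## 2 The Gibbs Sampler

We write $\pi$ for the posterior and suppress conditioning on $y$. Norms are Euclidean norms of vectors and operator norms of matrices. Put $u_0=y-X\beta-\sum_{i\ge1}Z_iu_i$ and
$$\alpha_i=a_i+q_i/2,\qquad T_i=e^{-x_i}\big(b_i+\|u_i\|^2/2\big).$$
The posterior density of $(x,\theta)$ is proportional to the prior density of $\beta$ times
$$\exp\Big\{-\sum_i\alpha_ix_i-\sum_iT_i\Big\}. \tag{3}$$
Hence, given $\theta$, the $T_i$ are independent $\mathrm{Gamma}(\alpha_i,1)$ variables.

To describe the other conditional, define
$$A(x)=\big(X\Sigma_\beta^{1/2}\ \ e^{x_0/2}Z_0\ \cdots\ e^{x_r/2}Z_r\big),\qquad \xi=\big(\Sigma_\beta^{-1/2}(\beta-\mu_\beta),\,e^{-x_0/2}u_0,\dots,e^{-x_r/2}u_r\big).$$
Then $AA^T=V$, and given $x$, the vector $\xi$ is standard normal conditioned on $A\xi=z$. Its mean is $\hat\xi=A^TV^{-1}z$, and its covariance matrix is the projection $I-A^TV^{-1}A$. The block of $\hat\xi$ belonging to factor $i$ is $\hat\xi_i=e^{x_i/2}Z_i^TV^{-1}z$, and we set
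$$\psi_i(x)=b_ie^{-x_i}+\|\hat\xi_i\|^2/2 .$$

The two marginal chains are reversible, and each has spectral gap equal to one minus the squared maximal correlation of $x$ and $\theta$ (Liu et al., 1994). That is,
$$\tau=\sup_f\frac{\operatorname{Var}f(\theta)}{E\operatorname{Var}(f(\theta)\mid x)}=\sup_g\frac{\operatorname{Var}g(x)}{E\operatorname{Var}(g(x)\mid\theta)}, \tag{4}$$
where the suprema are over non-constant square integrable functions. By density, bounded functions suffice.

## 3 The Relaxation Time

In this section and Appendix A, $P\lesssim Q$ means that $P\le n^{Cd}Q$ for an absolute constant $C$. Define
$$\delta=\frac1{2n},\qquad L=4n^2,\qquad w=\delta+\|\nabla U\|,\qquad \mathcal C=\{x:\|\nabla U(x)\|\le\delta\}.$$
Note that $n\ge2d+2\ge6$, $a_i\ge2\delta$ and $\sum_i\alpha_i\le n-1$.

The proof has two stages. First, two properties of $U$ show that its Poincaré constant is determined by $D$. Second, the two expressions in (4) compare $\tau$ with Poincaré constants, one from above and one from below.

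The two properties are as follows. They are proved in Appendix B.

**Lemma 1.** *For all $x\in\mathbb R^d$,*

1. *$a_i\le\partial_iU+\psi_i\le\alpha_i$ for each $i$;*
2. *both $\|\nabla^2U\|$ and $\sum_i\operatorname{Var}(T_i\mid x)$ are at most $2n(1+\|\nabla U\|)$, and hence at most $Lw$.*

**Lemma 2.** *The set $\mathcal C$ can be covered by $n^{4d}$ cubes of side $16d\log n$.*

**Remark 1.** Román and Hobert (2015) bound $E(u\mid\lambda)$ uniformly in $\lambda$ by a lemma of Khare and Hobert (2011); see also Stewart (1989). That bound depends on the design and the data. In Lemma 2 the design and the data affect only the positions of the cubes.

Appendix A derives the next result from Lemmas 1 and 2.

**Lemma 3.** *The depth $D$ is finite, and the following hold.*

1. *Every bounded smooth $g$ satisfies $\operatorname{Var}g\lesssim e^D\int\|\nabla g\|^2w^{-1}\,d\pi$.*
2. *If $D>2$, some non-constant bounded Lipschitz $g$ satisfies $e^D\int\|\nabla g\|^2\,d\pi\lesssim\operatorname{Var}g$.*

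*Proof of Proposition 1.* For the upper bound we differentiate a conditional expectation, as in two-scale proofs of functional inequalities (see, e.g., Grunewald et al., 2009). Let $f(\theta)$ be bounded, and put $g(x)=E(f\mid x)$. By (3), $g$ is smooth and $\partial_ig=\operatorname{Cov}(f,T_i\mid x)$. The Cauchy–Schwarz inequality and Lemma 1 give $\|\nabla g\|^2\le Lw\operatorname{Var}(f\mid x)$. Hence, by Lemma 3,
$$\operatorname{Var}f=E\operatorname{Var}(f\mid x)+\operatorname{Var}g\lesssim e^D\,E\operatorname{Var}(f\mid x),$$
and (4) yields $\tau\lesssim e^D$.

For the lower bound, we may assume $D>2$, since $\tau\ge1$. A log-concave law on the line with variance $s^2$ satisfies $\operatorname{Var}g\le12s^2E(g')^2$ for Lipschitz $g$ (Bobkov, 1999). Given $\theta$, the $x_i$ are independent and log-concave. The variance of $x_i$ is the trigamma function at $\alpha_i\ge1/2$, which is less than $5$. By tensorization,
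$$E\operatorname{Var}(g\mid\theta)\le60\int\|\nabla g\|^2\,d\pi .$$
Inserting the function from the second part of Lemma 3 into (4) gives $e^D\lesssim\tau$. □

## 4 Dependence on the Data

Throughout this section $X$, $Z$, $\Sigma_\beta$, $a$ and $b$ are fixed. Constants may depend on them, but not on $z$. Let $\mathbf 1_S\in\mathbb R^d$ be the indicator of $S$, and let $\mathbf 1=\mathbf 1_{\mathcal I}$. The function $H$ is Lipschitz, positively homogeneous and non-decreasing in each coordinate, and $H(2\cdot\mathbf 1_S)=c(S)$.

We will show that $U$ has nearly the same depth as $H$ has on the union of orthants
$$F=\bigcup_\sigma\{x:x\ge x^\sigma\}.$$
The following two lemmas are proved in Appendix B.

**Lemma 4.** *Let $x\in[0,\infty)^d$, and let $\sigma$ arrange its coordinates in decreasing order.*

1. *$|U(x)-H(x)-G(x)|\le C$ and $G(x)\asymp\exp\max_i(x^\sigma_i-x_i)$, uniformly in $x$.*
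2. *The following are equivalent: (i) $x\in F$; (ii) $\log(1+R_{S_s(x)})\le s$ for all $s\ge0$; (iii) $x\ge x^\sigma$.*

**Lemma 5.** *For finite $\mathcal P\subset[0,\infty)^d$, the depth of $H$ on $\mathcal P+[0,\infty)^d$ is $\operatorname{Bar}(\mathcal P)$.*

*Proof of Proposition 2.* Let $D_0$ be the depth of $H$ on $F$. By Proposition 1 and Lemma 5, it suffices to show that $|D-D_0|\le C$.

Put $\phi(x)=\min_\sigma\max_i(x_i^\sigma-x_i)$, so that $F=\{\phi\le0\}$ and $\phi(x+s\mathbf 1)=\phi(x)-s$. Lemma 4 gives
$$|U-H|\le C\ \text{ on }F,\qquad e^\phi\le CG\ \text{ on }[0,\infty)^d. \tag{5}$$

Suppose that $\mathbf 1^T\nabla U(x)\ge0$. By Lemma 1, $\sum_i\psi_i\le n$, so $e^{x_i}\ge b_i/n$ for each $i$. Since $Z_0=I$, it follows that $V\preceq C\sum_ie^{x_i}Z_iZ_i^T$ in the Loewner order. Therefore
$$z^TV^{-1}z=z^TV^{-1}VV^{-1}z\le C\sum_i\|\hat\xi_i\|^2\le2Cn ,$$
and $G(x)$ is bounded by a constant. A bounded shift along $\mathbf 1$ takes $x$ into $[0,\infty)^d$ and does not increase $G$. So (5) gives $\phi(x)\le C_1$ for a constant $C_1>0$.

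Now let $\Pi(x)=x+\max\{\phi(x),0\}\mathbf 1$, a continuous retraction of $\mathbb R^d$ onto $F$. On the segment from $x$ to $\Pi(x)$, the function $U$ decreases while $\phi>C_1$. Also $\mathbf 1^T\nabla U\le n$ everywhere. Thus $U\le U(x)+nC_1$ on the whole segment, and $H(\Pi(x))\le U(x)+C$.

Applying $\Pi$ to paths between points of $F$, and using (5), gives $D_0\le D+C$. Conversely, any $x,x'\in\mathbb R^d$ can be joined by the segment to $\Pi(x)$, a nearly optimal path in $F$ to $\Pi(x')$, and the segment to $x'$. This gives $D\le D_0+C$. □

*Proof of Corollary 1.* Here constants may also depend on $y_0$, $\mu_\beta$ and $v$. The quantity $\log(1+R_S)$ is $O(1)$ if $v\in\mathcal L_S$, and is $2\log t+O(1)$ otherwise. Hence $x^\sigma=(2\log t)\mathbf 1_{S_\sigma}+O(1)$, where $S_\sigma$ is the shortest initial segment of $\sigma$ with $v\in\mathcal L_{S_\sigma}$. Dropping the $O(1)$ terms changes $\operatorname{Bar}$ by $O(1)$.

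Every $S_\sigma$ contains a member of $\mathcal F_v$, and every member of $\mathcal F_v$ is some $S_\sigma$. The two families therefore generate the same union of orthants. By Lemma 5 and homogeneity, $\operatorname{Bar}(\{x^\sigma\})=\kappa(v)\log t+O(1)$.

The set $\{0\}$ belongs to $\mathcal F_v$. It is the only member exactly when $v$ is outside the column space of $Z$, and then $\kappa(v)=0$. Otherwise, take distinct members $S$ and $S'$. Every sequence joining them has a union strictly containing $S$ and a union strictly containing $S'$. Hence $\kappa(v)\ge2\min_ia_i>0$. □

*Proof of Corollary 2.* For the first part, put $\ell=\log(1+\|z\|^2)$ and $\ell'=\log(1+R_{\{1\}})\le\ell$. The two points $x^\sigma$ are $(\ell,0)$ and $(\ell',\ell)$. So $\operatorname{Bar}$ is the smaller of
$$H(\ell,\ell)-H(\ell,0)=a_1\ell\quad\text{and}\quad H(\ell,\ell)-H(\ell',\ell)=\Big(a_0+\frac{N-\operatorname{rank}Z}2\Big)(\ell-\ell').$$

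In the second part, $\mathcal F_{\mathbf j}$ consists of the singletons. We have $c(\{i\})=q_i+2a_0$, and $c(\{1,2\})=\operatorname{rank}Z+4a_0\le N+4a_0=c(\{0,i\})$ for $i=1,2$. The bracket in (2) is therefore $2a_0$ for the pairs $\{0\},\{i\}$, and $\operatorname{rank}Z-\max\{q_1,q_2\}+2a_0$ for the pair $\{1\},\{2\}$.

With the third factor, $c(\{i,3\})=c(\{i\})+2a_0$ for $i\le2$. Passing through $\{3\}$ gives $\kappa(\mathbf j)\le2a_0$, and the preceding proof gives the reverse inequality. □

*Proof of Proposition 3.* Suppose the design is closed, and put $\ell=\log(1+\|z\|^2)$. For $s\ge0$, let $\mathcal M_s$ be the intersection of all $\mathcal L_S$ with $\log(1+R_S)\le s$. This is a decreasing right-continuous step function of $s$, equal to $\{0\}$ for $s\ge\ell$.

For any family of subspaces, the squared distance to their intersection and the sum of the squared distances to them are quadratic forms with the same kernel, so they are comparable. Only finitely many families occur here. Thus there is a constant $C_2>0$ with
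$$1+\operatorname{dist}(z,\mathcal M_s)^2\le e^{s+C_2}\quad\text{for all }s\ge0. \tag{6}$$

Define $x^*\in[0,\ell]^d$ by $S_s(x^*)=\{i:\mathcal L_{\{i\}}\subseteq\mathcal M_s\}$ for $0\le s<\ell$. Because the design is closed, $\mathcal L_{S_s(x^*)}=\mathcal M_s$ for all $s\ge0$. By (6) and Lemma 4, $x^\circ=x^*+C_2\mathbf 1$ lies in $F$.

If $x\in F$, then Lemma 4 gives $\mathcal L_{S_s(x)}\supseteq\mathcal M_s$ for all $s\ge0$. So replacing $x$ by $x\vee x^*$ changes none of the dimensions in the definition of $H$. Consequently
$$H(x\vee x^\circ)\le H(x\vee x^*)+C\le H(x)+\ell\sum_ia_i+C .$$
For $x,x'\in F$, the polygonal path through $x,\ x\vee x^\circ,\ x^\circ,\ x'\vee x^\circ,\ x'$ stays in $F$, and $H$ is monotone on each piece. Hence $D_0\le\ell\sum_ia_i+C$, which proves the first statement.

Now suppose that $\mathcal M=\mathcal L_{S_1}\cap\mathcal L_{S_2}$ is not of the form $\mathcal L_S$. A real vector space is not a finite union of proper subspaces. So there is $v\in\mathcal M$ such that every $\mathcal L_S$ containing $v$ contains $\mathcal M$. For $k=1,2$, choose $\mathcal N_k\subseteq\mathcal L_{S_k}$ minimal among the spaces $\mathcal L_S$ that contain $v$. Then $\mathcal N_1\ne\mathcal N_2$, since otherwise both would equal $\mathcal M$.

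By minimality, the family $\mathcal G_k=\{S\in\mathcal F_v:\mathcal L_S=\mathcal N_k\}$ is non-empty. Let $J_k$ be a member of least cost. For each $k$, a sequence in $\mathcal F_v$ from $J_1$ to $J_2$ has adjacent terms $S\in\mathcal G_k$ and $S'\notin\mathcal G_k$. Minimality gives $\mathcal L_{S'}\not\subseteq\mathcal N_k$, so
$$c(S\cup S')\ge c(S)+1+2\min_ia_i\ge c(J_k)+1+2\min_ia_i .$$
As this holds for both values of $k$, we have $\kappa(v)>1$. □

# Appendices

## A Why Does the Depth Determine the Poincaré Constant?

Here we prove Lemma 3. Since $\log\det V\ge Nx_0$, the function $U$ tends to infinity with $\|x\|$. Let $m_*$ be a global minimizer. Because $h(x,x')\le\max\{h(x,m_*),h(x',m_*)\}$, we have $D=\sup_x[h(x,m_*)-U(x)]$. Add a constant to $U$ so that $e^{-U}$ is a probability density. Put $\rho=1/(64L)$, and write $\mathsf B(x,s)$ for the closed ball of radius $s$ about $x$.

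### A.1 Three Facts

First, a ball of radius $\rho$ has volume $\gtrsim1$, and by Lemma 2, $\mathcal C$ is a union of $\lesssim1$ sets of diameter at most $\rho$. Hence
$$\int e^{-\delta\operatorname{dist}(x,\mathcal C)/2}\,dx\lesssim1. \tag{7}$$

Second, $\log w$ is $L$-Lipschitz by Lemma 1. So, if $\|x'-x\|\le1/(2L)$, then
$$w(x')\le2w(x),\qquad|U(x')-U(x)|\le2w(x)\|x'-x\|. \tag{8}$$

Third, let $\gamma_s$ be the unit-speed path of steepest descent from $x$, stopped on reaching $\mathcal C$. Put $\Delta_s=U(x)-U(\gamma_s)$. Outside $\mathcal C$ we have $\|\nabla U\|>\delta$ and $w\le2\|\nabla U\|$. Therefore
$$\Delta_s\ge\delta s,\qquad|w(\gamma_s)-w(x)|\le2L\Delta_s. \tag{9}$$
Since $U$ is bounded below, the path ends at a point $m(x)\in\mathcal C$. The total drop $\Delta(x)=U(x)-U(m(x))$ satisfies
$$\Delta(x)\ge\delta\operatorname{dist}(x,\mathcal C),\qquad w(x)\le2\delta+2L\Delta(x). \tag{10}$$
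Every point descends to the bounded set $\mathcal C$, so $D<\infty$.

### A.2 Proof of the First Statement

Let $\nu$ be the measure with density $\|\nabla g\|^2w^{-1}e^{-U}$. We may assume that its total mass $\mathcal E$ is finite. Let $\bar g(x)$ be the Lebesgue average of $g$ over $\mathsf B(x,\rho)$, and subtract a constant from $g$ so that $\bar g(m_*)=0$.

Put $U^+=U+4\rho w$. By (8), on $\mathsf B(x,\rho)$ we have $we^U\le2w(x)e^{U(x)+2\rho w(x)}\le\rho^{-1}e^{U^+(x)}$. Jensen's inequality then gives
$$\|\nabla\bar g(x)\|^2\lesssim e^{U^+(x)}\,\nu(\mathsf B(x,\rho)). \tag{11}$$

*Step 1: descending to $\mathcal C$.* By (9), $U^+(\gamma_s)\le U^+(x)-\delta s/2$. Integrate $\nabla\bar g$ along $\gamma$, and use (11) and the Cauchy–Schwarz inequality with weight $e^{-\delta s/4}$. This yields
$$|\bar g(x)-\bar g(m(x))|^2\lesssim e^{U^+(x)}\Phi(x),\qquad\Phi(x)=\int_0^\infty e^{-\delta s/4}\,\nu(\mathsf B(x,s+\rho))\,ds. \tag{12}$$
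Clearly $\Phi\lesssim\mathcal E$. By Fubini's theorem, $\int\Phi\,dx\le\mathcal E\int_0^\infty e^{-\delta s/4}(2s+2\rho)^d\,ds\lesssim\mathcal E$.

*Step 2: moving between points of $\mathcal C$.* We claim that
$$\bar g(m)^2\lesssim e^{U(m)+D}\,\mathcal E\qquad\text{for all }m\in\mathcal C. \tag{13}$$
Put $h_0=U(m)+D+1$, and take a path from $m$ to $m_*$ on which $U\le h_0$. Let $\eta=1/(4L)=16\rho$ and $\Psi(x)=x-\eta\nabla U(x)/w(x)$. Taylor's theorem, (8), and the inequality $\|\nabla U\|^2/w\ge w-2\delta$ give
$$U^+(\Psi(x))\le U(x)-\eta\big(w(x)-2\delta\big)+L\eta^2w(x)+8\rho w(x)\le U(x)+1 .$$
Also, by (8), $U^+\le U(m')+1$ within distance $\eta$ of any $m'\in\mathcal C$. Apply $\Psi$, which fixes $m_*$, to the path, and prepend the segment from $m$ to $\Psi(m)$. We obtain a path $\Gamma$ from $m$ to $m_*$ on which $U^+\le h_0+1$.

Choose $k\lesssim1$ points $m_1,\dots,m_k$ of $\mathcal C\cap\{U\le h_0+1\}$ such that every point of this set is within $\rho$ of one of them. If $x\in\Gamma$, then $m(x)$ is within $\rho$ of some $m_j$, and $U^+\le h_0+2$ on the segment between them. By (11) and (12), $|\bar g(x)-\bar g(m_j)|\le\epsilon$, where $\epsilon^2\lesssim e^{h_0}\mathcal E$ and $\epsilon$ does not depend on $x$.

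Thus $\bar g(\Gamma)$ is an interval covered by $k$ intervals of length $2\epsilon$. It contains $0$ and $\bar g(m)$, so $|\bar g(m)|\le2k\epsilon$. This proves (13).

*Step 3: the region $\mathcal A=\{w\le2L\}$.* On $\mathcal A$ we have $U^+\le U+1$. So (10), (12) and (13) give
$$\bar g(x)^2e^{-U(x)}\lesssim\Phi(x)+e^D\mathcal E\,e^{-\delta\operatorname{dist}(x,\mathcal C)},\qquad x\in\mathcal A .$$
By (7), $\int_{\mathcal A}\bar g^2\,d\pi\lesssim e^D\mathcal E$.

For $x\in\mathcal A$ and $\|v\|\le\rho$, (8) gives $e^{-U(x)}\le4eL\,e^{-U(x+v)}/w(x+v)$. Therefore
$$\int_{\mathcal A}|g(x+v)-g(x)|^2e^{-U(x)}dx\le\rho^2\int_0^1\!\!\int_{\mathcal A}\|\nabla g(x+sv)\|^2e^{-U(x)}\,dx\,ds\le4eL\rho^2\mathcal E .$$
Averaging over $v$ bounds $\int_{\mathcal A}(g-\bar g)^2d\pi$ by the same quantity. Hence $\int_{\mathcal A}g^2\,d\pi\lesssim e^D\mathcal E$.

*Step 4: the complement of $\mathcal A$.* We integrate by parts, in the spirit of Bakry et al. (2008). Let $\zeta=\nabla U/(1+\|\nabla U\|^2)^{1/2}$. Then $\zeta^T\nabla U\ge\|\nabla U\|-1$, and Lemma 1 gives $|\operatorname{div}\zeta|\le2\sqrt2\,nd\le\sqrt2\,n^2$. So $\zeta^T\nabla U-\operatorname{div}\zeta\ge w-L/2$.

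We have $\int w\,d\pi<\infty$, because $|\partial_iU|\le\alpha_i+E(T_i\mid x)$ by (3), and $ET_i=\alpha_i$. It follows that $g^2\zeta e^{-U}$ and its divergence are integrable, so the divergence integrates to zero. Thus
$$\int g^2(w-L/2)\,d\pi\le2\int|g|\,\|\nabla g\|\,d\pi\le\tfrac12\int g^2w\,d\pi+2\mathcal E ,$$
that is, $\int g^2(w-L)\,d\pi\le4\mathcal E$. Since $w-L\ge L$ off $\mathcal A$ and $w-L\ge-L$ on $\mathcal A$,
$$\operatorname{Var}g\le\int g^2\,d\pi\le2\int_{\mathcal A}g^2\,d\pi+\frac{4\mathcal E}L\lesssim e^D\mathcal E .\qquad\square$$

### A.3 Proof of the Second Statement

Choose $x^\dagger$ such that $h(x^\dagger,m_*)>h_0$, where now $h_0=U(x^\dagger)+D-1$. Let $O$ be the component of $\{U<h_0\}$ that contains $x^\dagger$, and let $O'$ be the union of the other components. Then $m_*\in O'$. The minimum of $U$ over the closure of $O$ is attained at a critical point $m\in O$, and $U(m_*)\le U(m)\le h_0-D+1$.

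Both $O$ and $O'$ are forward invariant under the flow of $-\nabla U$. Hence the sets $\Omega$ and $\Omega'$ of points whose forward orbits enter $O$ and $O'$, respectively, are open and disjoint. Let $\mathcal S$ be the complement of their union. Define
$$g(x)=\pm\min\{1,\operatorname{dist}(x,\mathcal S)/\rho\},$$
with the plus sign on $\Omega$ and the minus sign elsewhere. Every segment from $\Omega$ to $\Omega'$ meets $\mathcal S$, so $g$ is $\rho^{-1}$-Lipschitz.

By (8) and $D>2$, we have $\mathsf B(m,2\rho)\subset O$ and $\mathsf B(m_*,2\rho)\subset O'$. So $g=1$ on $\mathsf B(m,\rho)$ and $g=-1$ on $\mathsf B(m_*,\rho)$. The variance of $g$ is at least the smaller of the probabilities of these balls. Hence $\operatorname{Var}g\gtrsim e^{D-h_0}$.

If $x\in\mathcal S$, then $m(x)$ is on the orbit of $x$, so $U(m(x))\ge h_0$. For $x'\in\mathsf B(x,\rho)$, (8) and (10) now give
$$U(x')\ge h_0+\Delta(x)-4\rho\delta-4\rho L\Delta(x)\ge h_0+\tfrac12\delta\operatorname{dist}(x',\mathcal C)-1 .$$
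Since $\nabla g$ vanishes at distance greater than $\rho$ from $\mathcal S$, (7) yields $\int\|\nabla g\|^2d\pi\lesssim e^{-h_0}$. □

## B Preliminary Results

### B.1 Proof of Lemma 1

Differentiating the integral of (3) over $\theta$ gives
$$\partial_iU=\alpha_i-E(T_i\mid x),\qquad\nabla^2U=\operatorname{diag}\big(E(T_i\mid x)\big)-\operatorname{Cov}(T\mid x).$$
The matrix $Q_i=\operatorname{Var}(e^{-x_i/2}u_i\mid x)$ is a diagonal block of a projection, so $0\preceq Q_i\preceq I$. We have $E(T_i\mid x)=\psi_i+\frac12\operatorname{tr}Q_i$, which gives the first statement. Moreover,
$$\operatorname{Var}(T_i\mid x)=\tfrac12\operatorname{tr}Q_i^2+\hat\xi_i^TQ_i\hat\xi_i\le2E(T_i\mid x),$$
and $\sum_iE(T_i\mid x)=\sum_i(\alpha_i-\partial_iU)\le n(1+\|\nabla U\|)$. So each of the two non-negative definite matrices whose difference is $\nabla^2U$ has trace at most $2n(1+\|\nabla U\|)$. The second statement follows. □

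### B.2 Proof of Lemma 2

By Lemma 1,
$$\delta\le\psi_i(x)\le n\qquad\text{for all }x\in\mathcal C\text{ and }i\in\mathcal I. \tag{14}$$
Replace the block $X\Sigma_\beta^{1/2}$ of $A$ by $(X\Sigma_\beta X^T)^{1/2}$. This changes neither $V$ nor the $\hat\xi_i$, and $A$ now has at most $2n$ columns. Call the columns of this block *fixed*, and say that the columns of $e^{x_i/2}Z_i$ have *type* $i$.

*Step 1: choosing a basis.* We use bases of maximal volume, a classical device (see, e.g., Knuth, 1985). If $B$ is a set of $N$ columns, $k_i$ of which have type $i$, then
$$(\det A_B(x))^2=(\det A_B(0))^2\,e^{\sum_ik_ix_i}.$$
For each possible $(k_0,\dots,k_r)$, keep one $B$ that maximizes $|\det A_B(0)|$. We keep at most $(N+1)^d\le n^d$ sets, and for every $x$ one of them maximizes $|\det A_B(x)|$ over all $B$. This maximum is positive because $Z_0=I$.

Fix a kept $B$ with non-zero determinant, and let $\mathcal C_B$ be the set of $x\in\mathcal C$ at which it is a maximizer. It suffices to cover $\mathcal C_B$ by $n^{3d}$ cubes of the stated size.

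Put $M=A_B^{-1}A_{B^c}$. By Cramer's rule, its entries lie in $[-1,1]$ on $\mathcal C_B$. The relations $A\hat\xi=z$ and $\hat\xi=A^TV^{-1}z$ imply that
$$(I+K)\hat\xi=\omega,\qquad K=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\qquad\omega=\begin{pmatrix}A_B^{-1}z\\0\end{pmatrix},$$
where the coordinates in $B$ are listed first. Moreover, $K(x)=\Lambda K(0)\Lambda$ and $\omega(x)=\Lambda\,\omega(0)$ for a diagonal matrix $\Lambda$. Its entry is $1$ for a fixed column, $e^{-x_i/2}$ for a column of type $i$ in $B$, and $e^{x_i/2}$ for a column of type $i$ outside $B$.

*Step 2: eliminating the fixed coordinates.* Use the subscript $\mathrm f$ for the fixed coordinates and $\mathrm v$ for the others, of which there are at most $n$. Since $K_{\mathrm{ff}}$ is skew-symmetric, $Q=(I+K_{\mathrm{ff}})^{-1}$ exists, has norm at most one, and satisfies $v^TQv\ge0$ for all $v$. It does not depend on $x$. Elimination gives
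$$(I+\tilde K)\hat\xi_{\mathrm v}=\tilde\omega,\qquad\tilde K=K_{\mathrm{vv}}+K_{\mathrm{fv}}^TQK_{\mathrm{fv}},\qquad\tilde\omega=\omega_{\mathrm v}+K_{\mathrm{fv}}^TQ\,\omega_{\mathrm f}, \tag{15}$$
and $v^T\tilde Kv\ge0$ for all $v$.

The scaling survives the elimination. An entry of $\tilde\omega$ of type $i$ is a constant times $e^{\pm x_i/2}$. An entry of $\tilde K$ with row type $i$ and column type $j$ is a constant times $e^{(\pm x_i\pm x_j)/2}$.

On $\mathcal C_B$ we have $\|K\|\le2n$, so $1+\|\tilde K\|\le1+2n+4n^2\le n^3$. By (14), $\|\hat\xi_{\mathrm v}\|^2\le2dn\le n^2$. Hence $\|\tilde\omega\|\le n^4$.

*Step 3: locating the coordinates one at a time.* For non-empty $J\subseteq\mathcal I$, consider the following quantities:

- $b_ie^{-x_i}$ for $i\in J$;
- the entries of $\tilde\omega$ with type in $J$;
- the entries of $\tilde K$ with row type in $J$ and column type outside $J$.

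There are at most $n^3$ of them, and on $\mathcal C_B$ each has absolute value at most $n^4$. We claim that, at each $x\in\mathcal C_B$, one of them has absolute value at least $n^{-4}$.

Suppose not. Let $\hat\xi_J$ collect the coordinates with type in $J$, and put $J^c=\mathcal I\setminus J$. From (15),
$$\|\hat\xi_J\|^2\le\hat\xi_J^T(I+\tilde K_{JJ})\hat\xi_J=\hat\xi_J^T\big(\tilde\omega_J-\tilde K_{JJ^c}\hat\xi_{J^c}\big).$$
Thus $\|\hat\xi_J\|\le n^{1/2}n^{-4}+n\cdot n^{-4}\cdot n\le2n^{-2}$. Then $\psi_i\le3n^{-4}<\delta$ for $i\in J$, which contradicts (14).

The quantity supplied by the claim confines either $x_i$ or $x_i\pm x_j$, for some $i\in J$ and $j\notin J$, to an interval of length at most $16\log n$. The interval depends only on which quantity it is. Start with $J=\mathcal I$, remove the index $i$ so obtained, and repeat until $J$ is empty. There are at most $n^{3d}$ possible sequences of quantities, and each sequence confines $x$ to a cube of side $16d\log n$. □

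### B.3 Proof of Lemma 4

Let $\sigma=(i_0,\dots,i_r)$ and $s_j=e^{x_{i_j}}$, with $s_{r+1}=0$. Let $P_j$ be the orthogonal projection onto $\mathcal L_{\{i_0,\dots,i_j\}}$, so that $P_r=I$, and put $P_{-1}=0$. For matrices, $\asymp$ refers to the Loewner order.

As $x_0\ge0$, we have $X\Sigma_\beta X^T\preceq Ce^{x_0}I$. Also $\sum_{l\le j}Z_{i_l}Z_{i_l}^T\asymp P_j$. Summing by parts twice,
$$V\asymp\sum_j(s_j-s_{j+1})\sum_{l\le j}Z_{i_l}Z_{i_l}^T\asymp\sum_j(s_j-s_{j+1})P_j=\sum_js_j(P_j-P_{j-1}).$$
Taking determinants gives $\log\det V=\int_0^\infty\dim\mathcal L_{S_s(x)}\,ds+O(1)$, so $U=H+G+O(1)$. Taking inverses, and using the fact that $s_j^{-1}$ is non-decreasing in $j$, gives
$$G\asymp\sum_js_j^{-1}\big(1+\|(P_j-P_{j-1})z\|^2\big)\asymp\max_js_j^{-1}\big(1+\|(I-P_{j-1})z\|^2\big)=\exp\max_i(x_i^\sigma-x_i).$$

For the second statement, suppose that $x\ge x^{\sigma'}$ for some ordering $\sigma'$, and let $s\ge0$. If $S_s(x)=\mathcal I$, then $R_{S_s(x)}=0$. Otherwise, let $i$ be the first index in $\sigma'$ outside $S_s(x)$. Its predecessors lie in $S_s(x)$, so $\log(1+R_{S_s(x)})\le x_i^{\sigma'}\le x_i\le s$. Thus (i) implies (ii).

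The predecessors of $i$ in $\sigma$ include $S_{x_i}(x)$, so (ii) with $s=x_i$ gives $x_i^\sigma\le x_i$. Thus (ii) implies (iii), which plainly implies (i). □

### B.4 Proof of Lemma 5

Every point of $\mathcal P+[0,\infty)^d$ is joined to a point of $\mathcal P$ by a segment along which $H$ does not increase. So the supremum defining the depth may be restricted to $x,x'\in\mathcal P$.

A path from $x$ to $x'$ is connected and is covered by finitely many closed orthants. Hence there is a sequence $x=x^0,\dots,x^k=x'$ in $\mathcal P$ such that consecutive orthants share a point of the path. That point dominates $x^{j-1}\vee x^j$, so the maximum of $H$ on the path is at least $\max_jH(x^{j-1}\vee x^j)$. Conversely, for any such sequence, the polygonal path through $x^0,\ x^0\vee x^1,\ x^1,\dots,x^k$ attains this value. □
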